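# THE FUNCTIONS THAT ARISE FROM THE MINIMAL SOLVENT OF A QUADRATIC MATRIX EQUATION WITH M-MATRIX STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $AX^2+BX+C=0$ with coefficients analytic in a parameter $t$ at $t=0$. For small $t>0$ we assume that $A$ and $C$ are nonnegative, that $-B$ is a nonsingular M-matrix and that a nonnegative solvent exists. Neither irreducibility nor stochasticity is required. We show that a positive function is, for small $t>0$, an entry of the minimal nonnegative solvent of such a family if and only if it is a convergent Laurent series in $t^{1/2^h}$ for some $h$. For $n\times n$ matrices $2^h\le 2n$ suffices, and $2^h=n$ can be necessary whenever $n$ is a power of two. We also determine the absorption probabilities $f:(0,1)\to(0,1)$ of almost surely absorbed quasi-birth-and-death processes whose transition probabilities are affine in $p$ with rational coefficients. They are the algebraic functions over $\mathbb Q(p)$ that are analytic on $(0,1)$ and have at most square-root branching at $0$ and $1$. This settles the one-counter case of a problem of Mossel and Peres.

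*2020 Mathematics Subject Classification.* 15A24, 15B48, 60J10, 65H10.

*Key words and phrases.* quadratic matrix equation, minimal nonnegative solvent, M-matrix, Puiseux series, quasi-birth-and-death process, Bernoulli factory.

## 1. Introduction

Our subject is the quadratic matrix equation

$$Q(X)=AX^2+BX+C=0 \tag{1.1}$$

with real $n\times n$ coefficients. Inequalities between matrices are elementwise, $\rho$ is the spectral radius, and $\mathbf 1$ is the vector of ones.

**Definition 1.1.** A real square matrix with no positive off-diagonal entry is a *Z-matrix*. It is a *nonsingular M-matrix* if it equals $rI-N$ with $N\ge0$ and $r>\rho(N)$. Equation (1.1) is *admissible* if $A,C\ge0$, $-B$ is a nonsingular M-matrix, and there is a nonnegative solvent. It is *substochastic* if also $(A+B+C)\mathbf 1\le0$.

An admissible equation has an elementwise minimal nonnegative solvent $S$, which we call the *minimal solvent*. Let $\mathbb K$ be the field of real convergent Laurent series in $t$ with finitely many negative powers, and let $\mathbb K_m=\mathbb K(t^{1/m})$.

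**Definition 1.2.** A *family* is an equation (1.1) with entries in $\mathbb K$ that is admissible for all small $t>0$. Its *index* $\operatorname{ind}S$ is the least $m$ such that all entries of $S(t)$ lie in $\mathbb K_m$.

After multiplication by a power of $t$, the coefficients of a family are analytic at $0$. Nothing is required of the equation at $t=0$.

Newton's method for $S$ was analyzed by Latouche [10] for Markov chains, and by Seo, Seo and Kim [13] without stochasticity. For irreducible coefficients, [13, Lemma 4.2] shows that the singular case is a simple fold: the Fréchet derivative at $S$ has a one-dimensional kernel, on which the second derivative is nondegenerate. This is the source of the convergence ratio $1/2$. The experiment in [13] follows a one-parameter family into the singular case. It leads us to ask what singularities $S$ can have along an arbitrary family, where entries may vanish and irreducibility may be lost in the limit.

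Our first purpose is to answer this question exactly. The positive entries of minimal solvents of families are precisely the positive elements of $\bigcup_h\mathbb K_{2^h}$ (Theorem 4.3). Thus $t^{1/1024}$ occurs and $t^{1/3}$ does not. The largest index in order $n$ lies in $(n/2,2n]$ (Theorems 3.3 and 4.2).

The main application of (1.1) is the quasi-birth-and-death (QBD) process [3], with transition matrix

$$\begin{bmatrix}B_0&B_1&&\\A_{-1}&A_0&A_1&\\&A_{-1}&A_0&\ddots\\&&\ddots&\ddots\end{bmatrix}. \tag{1.2}$$

The block index is the *level*, and the index within a block is the *phase*. The first passage matrix $G$ is the minimal nonnegative solution of $X=A_{-1}+A_0X+A_1X^2$.

**Definition 1.3.** Let $\mathbb F$ be a subfield of $\mathbb R$. Consider a process (1.2) whose entries have the form $(1-p)a+pb$ with nonnegative $a,b\in\mathbb F$. It starts in a fixed state of level $0$, and two states of level $0$, called *yes* and *no*, are absorbing. It *realizes* $f:(0,1)\to(0,1)$ over $\mathbb F$ if, for every $p\in(0,1)$, it reaches *yes* with probability $f(p)$ and *no* with probability $1-f(p)$.

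Our second purpose is to determine the realizable functions. They are the algebraic functions over $\mathbb F(p)$ that are analytic on $(0,1)$, analytic in $\sqrt p$ at $0$, and analytic in $\sqrt{1-p}$ at $1$ (Theorem 5.5).

For $\mathbb F=\mathbb Q$, Definition 1.3 describes an automaton with one counter that turns tosses of a $p$-coin into a toss of an $f(p)$-coin; see [6] for the equivalence of QBD processes and probabilistic one-counter automata. Mossel and Peres [11] proved that finite automata produce exactly the rational functions over $\mathbb Q$, and that pushdown automata produce only algebraic functions. They produced $\sqrt p$ with one counter, and asked whether pushdown automata produce every algebraic function [11, Problem 4.2]. Further constructions appear in [8]. Theorem 5.5 gives the exact answer when the stack is a counter. The difficulty in this case is that constructions cannot be nested, since each one occupies the counter.

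A square-root branch point in an irreducible family was established by Ozawa and Kobayashi [12, Lemma 4.6]. The closest published result to Theorem 3.3 that we know is due to Banderier and Drmota [1]: generating functions defined by positive polynomial systems have dyadic exponents at their radius of convergence. No coefficient of the system vanishes at that point. When coefficients may vanish, the dyadic conclusion is false for general positive systems (Example 6.2), so our proof has to use the matrix structure of (1.1).

## 2. Nonnegative Matrices and Puiseux Series

**Theorem 2.1.** [2, Ch. 6] *For a Z-matrix $M$, the following are equivalent:*

1) *$M$ is a nonsingular M-matrix.*
2) *$M^{-1}$ exists and is nonnegative.*
3) *$Mv>0$ for some $v>0$.*
4) *A given principal submatrix and its Schur complement are nonsingular M-matrices.*

*If these hold and $V\ge0$, then $M-V$ is a nonsingular M-matrix exactly when $\rho(M^{-1}V)<1$.*

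**Theorem 2.2.** [5], [9] *For each $n$ there is $c_n>0$ such that every eigenvalue $\omega$ of a nonnegative $n\times n$ matrix with spectral radius at most $1$ satisfies $\operatorname{Re}\omega+c_n|\operatorname{Im}\omega|\le1$.*

Let $\mathbb P=\bigcup_m\mathbb K_m$, ordered by the sign for small $t>0$. The *order* $\operatorname{ord}$ of a series is its least exponent, and $\operatorname{ord}0=\infty$.

**Theorem 2.3.** [7, Ch. 7], [4, Ch. 5] *The field $\mathbb P(i)$ is algebraically closed, and an element of degree $m$ over $\mathbb K(i)$ lies in $\mathbb K_m(i)$. A first-order statement about ordered fields with parameters in $\mathbb P$ holds in $\mathbb P$ if and only if it holds in $\mathbb R$ for all small $t>0$.*

In particular, the minimal solvent of a family has entries in $\mathbb P$, so the index is defined. Statements about families are always meant for small $t>0$.

Each character $\omega$ of $\mathbb Q/\mathbb Z$ gives an automorphism $\sigma$ of $\mathbb P(i)$ over $\mathbb K(i)$, with $\sigma t^a=\omega(a)t^a$. We call it a *conjugation*. For a group $\mathbb Z\subset\Gamma\subset\mathbb Q$, a series has all its exponents in $\Gamma$ exactly when it is fixed by all conjugations that are trivial on $\Gamma$.

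Multiplication by $(-B)^{-1}$ turns (1.1) into the *normalized* equation

$$X=AX^2+C. \tag{2.1}$$

This preserves the solvents, admissibility and substochasticity. The iteration $X_0=0$, $X_{k+1}=AX_k^2+C$ increases to $S$, and $S\le Y$ whenever $Y\ge0$ and $Q(Y)\le0$.

Give an upward step from phase $i$ to phase $j$ the weight $A_{ij}$, and a downward step the weight $C_{ij}$. Then $S_{ij}$ is the total weight of the *excursions* from $i$ to $j$, that is, of the paths stopped on first going below their initial level. In particular, the minimal solvent $S_\kappa$ for the coefficients $\kappa A,\kappa C$ increases to $S$ as $\kappa\uparrow1$.

Put $P(z)=zA+z^{-1}C$. We call $\Lambda=\{\lambda>0:\rho(P(\lambda))<1\}$ the *gap*, and the zeros of $\det(zI-C-z^2A)$ the *roots*. The next lemma is a form of the usual canonical factorization [3].

**Lemma 2.4.** *Let $A,C\ge0$ and $\lambda\in\Lambda$. Then (2.1) is admissible, $\rho(S)<\lambda$ and $\rho(AS+\lambda A)<1$. The roots consist of the eigenvalues of $S$, called inner, and roots of modulus greater than $\lambda$, called outer.*

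*Proof.* Choose $v>0$ with $P(\lambda)v<v$. If $X_kv\le\lambda v$, then $X_{k+1}v\le\lambda P(\lambda)v<\lambda v$. Hence $S$ exists and $(\lambda I-S)v>0$. We have

$$zI-C-z^2A=(I-AS-zA)(zI-S).$$

Applying this to $v$ at $z=\lambda$ shows that $I-AS-\lambda A$ is a nonsingular M-matrix. So the first factor is nonsingular for $|z|\le\lambda$. □

**Lemma 2.5.** *Suppose that a normalized family has a nonempty gap. If a conjugation $\sigma$ maps inner roots to inner roots, then $\sigma S=S$.*

*Proof.* The matrix $\sigma S$ is a solvent, so $H=\sigma S-S$ satisfies $(I-AS)H=AH\,\sigma S$. For each eigenvalue $\xi$ of $\sigma S$, the matrix $I-AS-\xi A$ is nonsingular. Triangularizing $\sigma S$ over $\mathbb P(i)$ gives $H=0$, column by column. □

**Lemma 2.6.** *Let $L\ge0$ and $b\ge0$ have entries in $\mathbb K_m$. If $x=Lx+b$ has a nonnegative solution, then its least nonnegative solution has entries in $\mathbb K_m$.*

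*Proof.* The least solution is $x=\sum_kL^kb$, and $L^kx\to0$. So the restriction of $L$ to the support of $x$ has spectral radius less than $1$, and Cramer's rule applies. □

## 3. The Index of the Minimal Solvent

We will show that a conjugation fixing the dyadic exponents cannot move a root across the gap. The main step is the following lemma.

**Lemma 3.1.** *Let $A,C\ge0$ have entries in $\mathbb K$, and put $W(\eta)=e^\eta A+e^{-\eta}C$. Let $b>0$ be rational with $2b\notin\mathbb Z$. Suppose that*

$$J=\{\eta\in\mathbb R:\rho(W(\eta))<1\}$$

*is nonempty and $\sup_{\eta\in J}|\eta|=O(t^b)$. Then $I-W(\theta)$ is nonsingular for every $\theta\in\mathbb P(i)$ of order $b$.*

*Proof.* Since $J$ is bounded, open and nonempty, there is $\eta_*\in J$ with $2\eta_*\notin J$. Theorem 2.3, applied to $e^{\eta_*}$, allows us to take $\eta_*\in\mathbb P$.

Call a set $T$ of phases *tame* if, for some rational $\beta\in(0,b)$, both principal submatrices $W_T(\pm t^\beta)$ have spectral radius less than $1$. The empty set is tame, and the set of all phases is not. Fix a maximal tame set $T$ and a corresponding $\beta$.

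For $i,j\notin T$, let $\pi_{ij}(d)\ge0$ be the total weight of the paths of positive length from $i$ to $j$ with level displacement $d$ and all intermediate phases in $T$. In the strip $|\operatorname{Re}\eta|\le t^\beta$ we have $|e^{d\eta}|\le e^{dt^\beta}+e^{-dt^\beta}$. Thus the Neumann series of $W_T(\eta)$ converges there, and the Schur complement of $I-W_T(\eta)$ is $I-\varphi(\eta)$, where

$$\varphi_{ij}(\eta)=\sum_{d\in\mathbb Z}\pi_{ij}(d)e^{d\eta}.$$

These are rational functions of $e^\eta$ over $\mathbb K$, so the moments of $\pi_{ij}$ lie in $\mathbb K$. Also $\varphi_{ij}(\pm t^\beta)\in\mathbb P$, which gives $\pi_{ij}(d)\le t^{-c}e^{-|d|t^\beta}$ for a constant $c$.

Let $\gamma\in(\beta,b)$ be rational, and let $\eta$ be complex with $|\eta|\le t^\gamma$. The terms with $|d|>t^{-(\beta+\gamma)/2}$ contribute $O(t^N)$, for every $N$, to $\sum_d\pi_{ij}(d)(1+|d|^3)e^{|d\eta|}$. For the other terms, $d\eta\to0$ uniformly. An even moment of $\pi_{ij}$ is either zero or bounded below by a power of $t$. Taylor's formula therefore gives, uniformly in $\eta$,

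$$\varphi_{ij}(\eta)=\varphi_{ij}(0)(1+o(1)), \tag{3.1}$$

$$p_i(\eta):=1-\varphi_{ii}(\eta)=q_i-\mu_i\eta-\nu_i\eta^2(1+o(1)). \tag{3.2}$$

Here $q_i,\mu_i,\nu_i\in\mathbb K$ and $\nu_i=\frac12\sum_dd^2\pi_{ii}(d)\ge0$.

By Theorem 2.1, $I-\varphi(\eta_*)$ is a nonsingular M-matrix. So there is $v>0$ with

$$\sum_{j\ne i}\varphi_{ij}(\eta_*)v_j<p_i(\eta_*)v_i\qquad(i\notin T). \tag{3.3}$$

In particular $p_i(\eta_*)>0$. On the other hand, $T\cup\{i\}$ is not tame, so one of $p_i(\pm t^\gamma)$ is nonpositive. By (3.2), $\mu_i$ and $\nu_i$ are not both zero, and

$$|q_i|\le|\mu_i|t^\gamma+2\nu_it^{2\gamma}.$$

Taking orders and letting $\gamma\uparrow b$, we get

$$\operatorname{ord}q_i\ge k_i:=\min(\operatorname{ord}\mu_i+b,\ \operatorname{ord}\nu_i+2b).$$

Neither $b$ nor $2b$ is an integer. So this inequality is strict, and the two terms of the minimum differ. For each $i$, we conclude:

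- Either $p_i(\eta)\sim-\mu_i\eta$ for all $\eta$ of order $b$, or $p_i(\eta)\sim-\nu_i\eta^2$ for all such $\eta$. In both cases $\operatorname{ord}p_i(\eta)=k_i$.
- If $\operatorname{ord}\eta>b$, then $\operatorname{ord}p_i(\eta)>k_i$.

Suppose that $\operatorname{ord}\eta_*=b$. Since $p_i(\eta_*)>0$, the linear alternative holds for every $i$, and $p_i(2\eta_*)\sim2p_i(\eta_*)$. By (3.1) and (3.3), $(I-\varphi(2\eta_*))v>0$. Then $2\eta_*\in J$, a contradiction.

Hence $\operatorname{ord}\eta_*>b$. For $\theta$ of order $b$ it follows that

$$\sum_{j\ne i}|\varphi_{ij}(\theta)|v_j\le2p_i(\eta_*)v_i<|p_i(\theta)|v_i.$$

So $I-\varphi(\theta)$ is nonsingular by diagonal dominance, and so is $I-W(\theta)$. □

**Lemma 3.2.** *If a normalized family has a nonempty gap, then $\operatorname{ind}S$ is a power of two not exceeding $2n$. If $1\in\Lambda$, then $\operatorname{ind}S\le2$.*

*Proof.* Put $\Gamma=\frac12\mathbb Z$ if $1\in\Lambda$, and $\Gamma=\mathbb Z[\frac12]$ otherwise. Suppose that a conjugation $\sigma$, trivial on $\Gamma$, maps an inner root $\xi$ to an outer root. Since $|\sigma\xi|\ne|\xi|$, we can write

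$$\xi=c\,t^ae^{\theta_1+\theta},\qquad c\in\mathbb C\setminus\{0\},$$

where $b=\operatorname{ord}\theta$ is positive and outside $\Gamma$, and $\theta_1$ is a finite sum with exponents in $\Gamma\cap(0,b)$. Put $\zeta=c/|c|$ and $r=|c|t^ae^{\operatorname{Re}\theta_1}$. Every $\lambda\in\Lambda$ satisfies

$$re^{\operatorname{Re}\theta}=|\xi|<\lambda<|\sigma\xi|=re^{\operatorname{Re}\sigma\theta}. \tag{3.4}$$

If $1\in\Lambda$, this forces $r=1$.

Fix $\lambda\in\Lambda\cap\mathbb P$. By (3.4), $|\xi/\lambda|=1-O(t^b)$. Apply Theorem 2.2 to $(S/\lambda)^j$ and let $t\to0$. Then every power $\zeta^j$ satisfies the inequality of that theorem. These powers cannot be dense in the unit circle, so $\zeta$ is a root of unity.

Choose $m\ge1$ with $\zeta^m=1$ and $ma\in\mathbb Z$. The number $\omega=(\xi/\lambda)^m$ has argument $\psi=m\operatorname{Im}(\theta_1+\theta)\to0$, and Theorem 2.2 gives

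$$c_n|\omega||\sin\psi|\le1-|\omega|+\psi^2/2.$$

Thus $\psi=O(t^b)$. It follows that $\operatorname{Im}\theta_1=0$ and $\xi=\zeta re^\theta$.

We have $r^m\in\mathbb K_{2^h}$ for some $h$, with $h=0$ if $1\in\Lambda$. Let $\Pi$ be the cyclic $m\times m$ matrix with nonzero entries $1,\dots,1,r^m$, and put

$$W(\eta)=e^\eta A\otimes\Pi+e^{-\eta}C\otimes\Pi^{-1}.$$

This matrix is similar to the direct sum of the matrices $P(\zeta're^\eta)$ over the $m$th roots of unity $\zeta'$. So $I-W(\theta)$ is singular, and $\rho(W(\eta))=\rho(P(re^\eta))$ for real $\eta$. By (3.4), the set $J$ for $W$ is nonempty and of size $O(t^b)$. This contradicts Lemma 3.1 in the variable $t^{1/2^h}$.

By Lemma 2.5, all exponents of $S$ lie in $\Gamma$. Each root has degree at most $2n$ over $\mathbb K(i)$, so Theorem 2.3 and Lemma 2.5 also show that $\operatorname{ind}S$ divides $\operatorname{lcm}(1,\dots,2n)$. A power of two with this property is at most $2n$. □

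**Theorem 3.3.** *The index of every family of order $n$ is a power of two not exceeding $2n$. For a substochastic family it is at most $2$.*

*Proof.* Normalize the equation. Let $m$ be $2$ in the substochastic case, and otherwise the largest power of two not exceeding $2n$. We show that $S$ has entries in $\mathbb K_m$.

Permute $A+C$ into block upper triangular form with irreducible or zero diagonal blocks. Then $S$ has the same form, and its diagonal blocks are the minimal solvents of the diagonal equations. An off-diagonal block of $S$ is the least nonnegative solution of a nonnegative linear system whose data involve only $A$, $C$ and blocks nearer to the diagonal (compare [6]). By Lemma 2.6, it suffices to treat one diagonal block.

If $\rho(S)=0$, then $S^n=0$, so the excursions of positive weight have height less than $n$. Their total weights form part of the least solution of a finite nonnegative linear system, and Lemma 2.6 applies.

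Suppose that $\lambda=\rho(S)>0$, and let $v\ge0$ be a corresponding eigenvector. Then $P(\lambda)v=v$, and irreducibility gives $\rho(P(\lambda))=1$. For $\kappa=1-t^N$, the family with coefficients $\kappa A,\kappa C$ therefore has a nonempty gap. In the substochastic case this gap contains $1$. By Lemma 3.2, $S_\kappa$ has entries in $\mathbb K_m$.

Fix an integer $M$. For each small $t$ there is $\varepsilon>0$ with $\|S-S_{1-\varepsilon}\|_\infty\le t^M$. By Theorem 2.3 we can take $\varepsilon\in\mathbb P$, and then by monotonicity $\varepsilon=t^N$. So the exponents of $S$ below $M$ lie in $\frac1m\mathbb Z$. Since $M$ is arbitrary, the proof is complete. □

## 4. Minimal Solvents with a Prescribed Entry

We now prove the converse. The construction places $h$ folds inside one another.

Fix $h\ge1$, and put $n=2^h$ and $\delta=t^2$. Set $a_h=a_{h-1}=1$ and

$$a_{j-1}=a_j^2-2\delta a_{j+1}\qquad(j=h-1,\dots,0).$$

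Then $a_j\le1$ and $a_j\to1$ as $t\to0$. Define polynomials in $x$ over $\mathbb K$ by $w_{-1}=t$, $w_0=x$ and

$$\delta(a_{j+1}+w_{j+1})=w_j^2-w_{j-1}\qquad(0\le j<h). \tag{4.1}$$

With $d_j=a_j+w_j$ and $u_j=a_j-w_j$, we have

$$\delta d_{j+1}=w_j^2-w_{j-1},\qquad \delta u_{j+1}=d_ju_j-u_{j-1}. \tag{4.2}$$

**Lemma 4.1.** *There are $x_*<x_+$ in $\mathbb K_n$ with $u_h(x_*)=1$ and $u_h(x_+)=0$. At both points, $w_j\sim t^{1/2^{j+1}}$ for $0\le j<h$.*

*Proof.* Prescribe $w_h=0$ for $x_*$ and $w_h=1$ for $x_+$. Put $\tau=t^{1/n}$ and $w_j=\tau^{2^{h-1-j}}y_j$ for $-1\le j<h$. Then $y_{-1}=1$, and (4.1) becomes

$$y_j^2-y_{j-1}=\tau^{2n-2^{h-j}}(a_{j+1}+w_{j+1}).$$

At $\tau=0$ this system has the solution $y_j=1$, with a nonsingular triangular Jacobian. The implicit function theorem gives both points and the asymptotics.

Let $\Delta_j=w_j(x_+)-w_j(x_*)$. Then $\Delta_{-1}=0$, $\Delta_0\ne0$ and

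$$\delta\Delta_{j+1}=\big(w_j(x_+)+w_j(x_*)\big)\Delta_j-\Delta_{j-1}.$$

The factor in parentheses is at least $t^{1/2}$, so $\Delta_{j+1}/\Delta_j\ge1/t$ by induction. Since $\Delta_h=1$, we get $\Delta_0>0$. □

For $g,k\in\mathbb K[x]$, a *system of type* $(g,k)$ consists of a pencil $M(x)=xE-N$, a row $\alpha\ge0$ and columns $\beta,\beta'\ge0$, all over $\mathbb K$. We require that $E$ is diagonal with entries $\pm1$, that $-N$ is a Z-matrix, that $\det M$ is a positive $\mathbb K$-multiple of $g$, and that

$$\alpha M^{-1}\beta=1/g,\qquad\alpha M^{-1}\beta'=k/g.$$

We use two operations on systems.

*Feedback.* For $a>0$ in $\mathbb K$, the pencil $M-a\beta\alpha$ with the same vectors has type $(g-a,k)$. This follows from the formulas for a rank-one update.

*Coupling.* Given systems of types $(g_1,k_1)$ and $(g_2,k_2)$, put

$$M=\begin{bmatrix}M_1&-\beta_1\alpha_2\\-\beta_2'\alpha_1&M_2\end{bmatrix},\quad
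\alpha=[\alpha_1\ \ 0],\quad
\beta=\delta\begin{bmatrix}0\\\beta_2\end{bmatrix},\quad
\beta'=\delta\begin{bmatrix}\beta_1\\0\end{bmatrix}.$$

This has type $((g_1g_2-k_2)/\delta,\ g_2)$. Indeed, $\det M=\det M_1\det M_2\,(1-k_2/(g_1g_2))$. Moreover, if $My$ has blocks $c_1\beta_1$ and $c_2\beta_2$, then $s_i=\alpha_iy_i$ satisfy $g_1s_1=c_1+s_2$ and $g_2s_2=c_2+k_2s_1$. Hence $s_1=(c_1g_2+c_2)/(g_1g_2-k_2)$.

In either operation, suppose that the old pencils are nonsingular M-matrices at a point $x$ and that the new determinant is positive there. Then the new pencil is a nonsingular M-matrix at $x$, by the last part of Theorem 2.1.

Start with the $1\times1$ systems $D_0=a_0+x$ and $U_0=a_0-x$, of types $(d_0,w_{-1})$ and $(u_0,u_{-1})$. For $0\le j<h$:

- obtain $W_j$ from $D_j$ by feedback with $a_j$;
- obtain $D_{j+1}$ by coupling $W_j$ with $W_j$;
- obtain $U_{j+1}$ by coupling $D_j$ with $U_j$.

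By (4.2), the systems $D_j,W_j,U_j$ have order $2^j$ and types $(d_j,w_{j-1})$, $(w_j,w_{j-1})$, $(u_j,u_{j-1})$. For $j<h$, the pencils $D_j$ and $W_j$ have $E=I$, and by Lemma 4.1 they are nonsingular M-matrices at $x_*$ and $x_+$. The pencil $U_h=xE-N$ is a nonsingular M-matrix at $x_*$ and is singular at $x_+$. It has $E=\operatorname{diag}(1,\dots,1,-1)$ and $N_{nn}=-a_0$.

**Theorem 4.2.** *For every $h\ge1$ there is a family of order $n=2^h$, with entries in $\mathbb Z[t]$, whose index is $n$.*

*Proof.* Define $A,B,C$ by

$$z^2A+zB+C=-\operatorname{diag}(z,\dots,z,z^2)\,U_h(1-1/z). \tag{4.3}$$

Write $N_i$ for the rows of $N$. For $i<n$, the $i$th rows of $A,B,C$ are $0$, $N_i-e_i^T$, $e_i^T$. The last rows are $e_n^T+N_n$, $-e_n^T$, $0$. So $A,C\ge0$, and $A$ has rank one. The matrix $-B$ is a block triangular Z-matrix. Since $x_*<1$, its leading block of order $n-1$ dominates that of $U_h(x_*)$. Hence $-B$ is a nonsingular M-matrix.

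Put $z_*=1/(1-x_*)$ and $z_+=1/(1-x_+)$. By (4.3), there is $v>0$ with $(z_*^2A+z_*B+C)v<0$. So $z_*$ lies in the gap of the normalized equation. By Lemma 2.4 the equation is admissible, and $z_+>z_*$ is an outer root. The matrix

$$R=-(AS+B)^{-1}A$$

is nonnegative and has rank one, and $I-z_+R$ is singular. Therefore

$$\operatorname{tr}R=1/z_+,\qquad R^2=R/z_+. \tag{4.4}$$

Thus the field generated over $\mathbb K$ by the entries of $S$ contains $w_{h-1}(x_+)$, which has order $1/n$. So $n$ divides $\operatorname{ind}S$. For the same reason $\mathbb K(x_+)=\mathbb K_n$, so the $n$ zeros of $u_h$ are the conjugates of $x_+$. All roots therefore lie in $\mathbb K_n(i)$, and Lemma 2.5 gives $\operatorname{ind}S=n$. □

We arrive at the first main theorem.

**Theorem 4.3.** *Let $f(t)>0$ for small $t>0$. Then $f$ agrees, for small $t>0$, with an entry of the minimal solvent of some family if and only if $f\in\mathbb K_{2^h}$ for some $h$.*

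*Proof.* Necessity is Theorem 3.3. For sufficiency, take $h\ge1$ and keep the objects constructed above. Let $\mathcal D$ be the set of elements $\alpha(x_+I-N)^{-1}\beta$, where now $N$ is any matrix over $\mathbb K$ for which $x_+I-N$ is a nonsingular M-matrix, and $\alpha,\beta\ge0$ are vectors over $\mathbb K$.

We first show that $\mathcal D$ contains every positive $g\in\mathbb K_n$. Block diagonal and block triangular matrices show that $\mathcal D$ is closed under sums and products. It is also closed under multiplication by positive elements of $\mathbb K$. Put $w=w_{h-1}(x_+)\sim t^{1/n}$. The systems $W_{h-1}$ and $D_{h-1}$ give $1/w\in\mathcal D$ and $1/(1+w)\in\mathcal D$.

The elements $w^{-1},\dots,w^{-n}$ form a basis of $\mathbb K_n$ over $\mathbb K$. For a positive integer $m$, write

$$g(1+w)^m=\sum_{i=1}^nk_iw^{-i},\qquad k_i\in\mathbb K.$$

For each integer $l$, exactly one monomial $v_l=t^aw^{-i}$ with $a\in\mathbb Z$ and $1\le i\le n$ satisfies $v_l\sim w^l$. If $g\sim cw^l$, then the coefficient of $v_{l+j}$ in $g(1+w)^m$ is a polynomial in $m$ with leading term $cm^j/j!$. For large $m$ these coefficients are positive for $0\le j<n$, and they are the leading coefficients of the $k_i$. So all $k_i$ are positive, and $g\in\mathcal D$.

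Now let $g=\alpha(x_+I-N)^{-1}\beta\in\mathcal D$. Since $x_+I-N=(I-N)-I/z_+$, Theorem 2.1 shows that $F_0=(I-N)^{-1}\ge0$ and $\rho(F_0)<z_+$. Put

$$F=\begin{bmatrix}F_0&F_0\beta\\0&0\end{bmatrix},\qquad\alpha'=[\alpha\ \ 0].$$

The last entry of $\alpha'(I-F/z_+)^{-1}$ is $g/z_+$. With $A,B,C$ from (4.3), consider the equation with coefficients

$$\begin{bmatrix}A&0\\0&0\end{bmatrix},\qquad
\begin{bmatrix}B&0\\0&-I\end{bmatrix},\qquad
\begin{bmatrix}C&A\mathbf 1\alpha'\\0&F\end{bmatrix}.$$

Its minimal solvent is block upper triangular with diagonal blocks $S$ and $F$. The remaining block is the least nonnegative solution of $Z=RZF+R\mathbf 1\alpha'$. By (4.4), this solution exists and equals

$$Z=\sum_{k\ge0}R^{k+1}\mathbf 1\alpha'F^k=R\mathbf 1\,\alpha'(I-F/z_+)^{-1}.$$

Choose $i$ with $(R\mathbf 1)_i>0$, and take $g=fz_+/(R\mathbf 1)_i$. This is a positive element of $\mathbb K_n$, and the last entry in row $i$ of $Z$ is $f$. □

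## 5. Absorption Probabilities of QBD Processes

We begin with interior parameter values. The derivative of the equation may be singular there, but it is nonsingular on the relevant subspace.

**Lemma 5.1.** *Let $A,C\ge0$ in (2.1) be analytic in $p$ on an open interval, with a constant zero pattern. If $A+C$ and $S$ are stochastic for every $p$, then $S$ is analytic.*

*Proof.* The support of $S$ is constant. The map $X\mapsto AX^2+C$ preserves the affine space of matrices with $X\mathbf 1=\mathbf 1$ and support contained in that of $S$. We claim that

$$H=A(HS+SH),\qquad H\mathbf 1=0,\qquad\operatorname{supp}H\subset\operatorname{supp}S$$

implies $H=0$. Given this, the implicit function theorem yields a local analytic solvent in that space. It is stochastic and dominates $S$, so it equals $S$.

To prove the claim, give an excursion from $i$ to $j$ the *score* $H_{ij}/S_{ij}$. The score of a random excursion from $i$ has mean zero; let $V_i$ be its variance. An excursion is either one downward step, or an upward step followed by two excursions. Let $Z$ be zero in the first case and the sum of the two scores in the second.

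The equation for $H$ says that the score is the conditional expectation of $Z$ given the final phase. The second summand of $Z$ has mean zero given the first excursion. With $M=A+AS$, we obtain

$$(MV)_i-V_i=\mathbb E_i\big[(Z-\text{score})^2\big]\ge0. \tag{5.1}$$

Also $\rho(M)\le1$, by Lemma 2.4 for $\kappa A,\kappa C$ with $\lambda=1$ and $\kappa\uparrow1$.

Suppose that $V\ne0$. Choose a strongly connected class of $M$ that meets $\operatorname{supp}V$ and from which no other such class is accessible. Multiplying (5.1) by a positive left Perron vector of this class shows that $MV=V$ on it. On the other accessible phases, $MV=V=0$. So the score equals $Z$ almost surely from every accessible phase. Excursions are finite, so all these scores vanish by induction on the length. This contradicts the choice of the class. □

Fix $\mathbb F$. Let $\mathcal O$ be the set of *odds* $f/(1-f)$ of functions realizable over $\mathbb F$.

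We will use Bernstein's classical theorem: a polynomial over $\mathbb F$ that is positive on $[0,1]\times[-1,1]^r$ is a positive $\mathbb F$-combination of products of $p$, $1-p$ and $1\pm z_i$. Indeed, its coefficients in the Bernstein basis of degree $m$ differ from its values at grid points by $O(1/m)$. The next lemma follows the rejection method of [11].

**Lemma 5.2.**

1) *The set $\mathcal O$ is closed under sums, products and quotients. It contains the positive elements of $\mathbb F$, and it contains $f$ and $1-f$ whenever $f$ is realizable.*
2) *If $g_1,\dots,g_r\in\mathbb F[p]$ are positive on $(0,1)$, then an index $i$ can be drawn with probability proportional to $g_i(p)$ by changes of phase alone.*

*Proof.* 1) Realizations start and end at level $0$. So they can be run in succession, with their results stored in the phase. Running two with odds $u$ and $v$ gives four outcomes in the ratio $uv:u:v:1$. Assigning some outcomes to *yes*, some to *no*, and repeating on the others gives the odds $uv$, $u+v$ and $u/v$. The constants are immediate, and $f=u/(1+u)$, $1-f=1/(1+u)$ when $u$ is the odds of $f$.

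2) After factors $p$ and $1-p$ are extracted, Bernstein's theorem writes each $g_i$ as a positive combination of terms $p^a(1-p)^b$. Select one of all these terms with probability proportional to its coefficient. Accept it with probability $p^a(1-p)^b$, and repeat until acceptance. □

Write $p=\sin^2(\phi/2)$ and $s=\sqrt{p(1-p)}=\frac12\sin\phi$. Let $\mathcal N$ be the field of real functions that are algebraic over $\mathbb F(p)$ and meromorphic in $\phi$ on $[0,\pi]$. A finite extension $L\subset\mathcal N$ of $\mathbb F(p)$ has

- *type I* if its elements are meromorphic in $p$ on $[0,1]$;
- *type II* if $s\in L$ and, at both endpoints, the expansions of its elements in powers of $s$ have coefficients in $\mathbb F$.

The next lemma is an analogue of the classical fact that every real number field is generated by a Pisot number.

**Lemma 5.3.** *Let $L$ have type I or II. There are $\theta\in L$, continuous on $[0,1]$, and $\chi\in\mathbb F[p,z]$ such that:*

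1) *$L=\mathbb F(p,\theta)$ and $1\pm\theta\in\mathcal O$.*
2) *For each $p\in[0,1]$, $\theta(p)$ is the only zero of $\chi(p,\cdot)$ in $[-1,1]$.*
3) *This zero is simple, except at the endpoints in type II. There $\partial_p\chi(p,\theta(p))\ne0$ and $1-\theta\sim s$.*

*Proof.* Let $\mathcal R$ be the integral closure of $\mathbb F[p]$ in $L$. It is free of rank $d=[L:\mathbb F(p)]$; fix a basis. Evaluating the multiplication table at $p=x\in[0,1]$ gives a commutative real algebra $\mathcal A_x$ of dimension $d$. We identify its elements with their multiplication matrices. Elements of $\mathcal R$ are continuous on $[0,1]$, and evaluation defines a character $\mathrm{ev}_x:\mathcal A_x\to\mathbb R$.

The local factor of $\mathcal A_x$ belonging to $\mathrm{ev}_x$ has dimension equal to the ramification index of our branch at $x$ [14, Ch. I]. This is $1$, except at the endpoints in type II, where it is $2$.

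Where the dimension is $1$, let $E(x)$ be the idempotent of this factor. Its coordinates are continuous in $x$. To see this, extend $E(x_0)$ with constant coordinates and take the spectral projection for the eigenvalue near $1$. It has rank one, and $\mathrm{ev}_x$ takes the value $1$ on it by continuity.

Near an endpoint in type II, the same construction gives an idempotent $\hat E(x)$ of rank two, with coordinates analytic in $x$. At the endpoint these coordinates lie in $\mathbb F$, because the residue field there is $\mathbb F$. At nearby interior points, $E'=\hat E-E$ is an idempotent of rank one. The element $s$ acts on $E$ as $\sqrt{x(1-x)}$. It acts on $E'$ as $-\sqrt{x(1-x)}$, since the trace of $s\hat E$ is analytic in $x$.

We define a model element $w_0(x)\in\mathcal A_x$ and a polynomial $b$. In type I, put $w_0=2E$ and $b=1$. In type II, put

$$w_0=(1+s)(E+\psi E'),\qquad b=p(1-p).$$

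Here $\psi:[0,1]\to[0,1]$ is continuous, equals $1$ near the endpoints, and is supported where $\hat E$ is defined. Near the endpoints, $w_0=(1+s)\hat E$.

In both types, the eigenvalues of $w_0$ are $\omega=\mathrm{ev}_x(w_0)=1+\sqrt b$, possibly a second one $\omega'\in[0,1-\sqrt b]$, and zeros. Put $\omega'=0$ when it is absent. Then

$$\chi_0:=\det(I-zw_0)=(1-\omega z)(1-\omega'z),\qquad\chi_0(p,1)\le-b.$$

In type II, each coordinate of $w_0$ is an affine polynomial over $\mathbb F$ plus $b$ times a continuous function. So in both types the Weierstrass theorem gives $w\in\mathcal R$ whose coordinates differ from those of $w_0$ by an arbitrarily small multiple of $b$. Write

$$\chi=\det(I-zw)=1-az+\sum_{j=2}^dc_jz^j\in\mathbb F[p,z].$$

With $\varepsilon=1/(8d)$, choose $w$ so that each $c_j$, the value $\chi(p,1)$ and the function $w(p)$ differ from their model values by at most $\varepsilon b$. Put

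$$c_j^+=c_j+2\varepsilon b,\qquad c_j^-=2\varepsilon b,\qquad k=a-1-\sum_j(c_j^++c_j^-).$$

Then $c_j^\pm\ge\varepsilon b$ and $k=-\chi(p,1)-4(d-1)\varepsilon b\ge b/2$.

Let $\theta=1/w(p)$, which is a zero of $\chi$. Where $b>0$, we have $0<\theta<1$ and $a>1+\sum_j|c_j|$. By Rouché's theorem, $\theta$ is then simple and is the only zero in the closed unit disc. The characteristic polynomial of $w$ is a power of its minimal polynomial, so simplicity gives $L=\mathbb F(p,\theta)$.

At an endpoint in type II, $\chi=(1-z)^2$. The bound $\chi(p,1)\le-b/2$ gives $\partial_p\chi\ne0$ there, and $w=1+s+O(s^2)$ gives $1-\theta\sim s$.

Finally, start a walk at level $1$ with sign $+$. Until it reaches level $0$, use Lemma 5.2 to select among the following moves, whose weights add up to $a$:

- with weight $1$, go down one level;
- with weight $c_j^+$, go up $j-1$ levels;
- with weight $c_j^-$, go up $j-1$ levels and reverse the sign;
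- with weight $k$, descend to level $0$ and take a fair random sign.

With auxiliary phases this is a QBD process, and it stops almost surely because $k>0$. Let $y$ be the expected final sign. From level $j$ the expected final sign is $y^j$, so $ay=1+\sum_jc_jy^j$. By 2), $y=\theta$. Thus $(1+\theta)/2$ is realizable, and $1\pm\theta\in\mathcal O$. □

Type II imposes an arithmetic condition, which a function in $\mathcal N$ need not satisfy when $\mathbb F=\mathbb Q$. We remove it by a perturbation in the spirit of Krasner's lemma.

**Lemma 5.4.** *Every $f\in\mathcal N$ lies in a compositum $L_1L_2$, where $L_1$ has type I and $L_2$ has type II.*

*Proof.* The ring $\mathcal T=\mathbb F[p,s]$ of trigonometric polynomials is a Dedekind domain. For $o\in\{0,\pi\}$, let $\mathfrak m_o$ be its prime at $\phi=o$, with local parameter $s$. The place of $L=\mathbb F(p,s,f)$ given by our branch at $o$ is unramified over $\mathfrak m_o$.

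By the Chinese remainder theorem, choose $y\in L$ integral over $\mathcal T$ as follows. At each of these two places its residue is a nonzero primitive element of the residue field. At all other places over $\mathfrak m_0$ and $\mathfrak m_\pi$ it vanishes. Let $\Phi\in\mathcal T[Y]$ be its characteristic polynomial. Then $y(o)$ is a simple zero of $\Phi$ at $\phi=o$. Hence $L=\mathbb F(p,s,y)$, and the discriminant $\Delta$ of $\Phi$ is nonzero.

Let $m_o$ be the minimal polynomial of $y(o)$ over $\mathbb F$. Hensel's lemma gives a monic factorization $\Phi=\Phi_o\Psi_o$ over the completion $\mathbb F[[s]]$ at $o$. Here $\Phi_o$ reduces to $m_o$, and the two reductions are coprime.

Let $\nu$ exceed the order of $\Delta$ at every prime. Choose $E_o\in\mathcal T[Y]$ of degree less than $\deg\Phi$ such that $E_o\equiv\Psi_o$ modulo $\mathfrak m_o^\nu$, and $E_o\equiv0$ modulo the $\nu$th power of every other prime containing $s\Delta$. For rational numbers $r_o$ close to $y(o)$, put

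$$\tilde\Phi=\Phi-m_0(r_0)E_0-m_\pi(r_\pi)E_\pi.$$

This is an arbitrarily small perturbation of $\Phi$, and

$$\tilde\Phi\equiv(\Phi_o-m_o(r_o))\Psi_o\pmod{\mathfrak m_o^\nu}. \tag{5.2}$$

So $r_o$ is a simple zero of $\tilde\Phi$ at $\phi=o$, and it is the only zero near $y(o)$.

At every zero of $\Delta$, the discriminant $\tilde\Delta$ of $\tilde\Phi$ vanishes to at least the same order. At $o$ this follows from (5.2), since $\Delta$ is a unit times the discriminant of $\Psi_o$. At the other zeros it follows from the choice of $E_o$.

Work in the complex $\phi$-plane modulo $2\pi$. Around the real zeros of $s\Delta$, take small disjoint closed discs containing no further zeros of $\Delta$. Choose them so that $y$ is holomorphic on the discs centered in $[0,\pi]$. For a sufficiently small perturbation, Rouché's theorem shows that $\tilde\Delta$ has no zeros in these discs other than their centers.

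On the boundary circles and the real segments joining them, each zero of $\Phi$ has exactly one nearby zero of $\tilde\Phi$. This pairing is continuous and commutes with complex conjugation. It extends to each punctured disc, because both sets of zeros form coverings there and the punctured disc retracts onto its boundary. Thus the pairing is defined on a neighborhood of the real circle, with the centers removed.

Let $\sum_jc_j(\phi)Y^j$ be the interpolation polynomial, of degree less than $\deg\Phi$, that sends each zero of $\tilde\Phi$ to its partner. The $c_j$ are single-valued, periodic, real on the real axis and algebraic over $\mathbb F(p)$. Hence they are meromorphic at the centers as well.

Let $g$ be the partner of $y$ near $[0,\pi]$. It is single-valued and bounded, hence holomorphic. So $g\in\mathcal N$ and

$$y=\sum_jc_jg^j.$$

By the maximum principle $g(o)$ is close to $y(o)$, so $g(o)=r_o$. As this zero is simple, the expansion of $g$ at $o$ lies in $\mathbb F[[s]]$. Therefore $L_2=\mathbb F(p,s,g)$ has type II.

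Write $c_j=a_j+sb_j$ with $a_j$ and $b_j$ even in $\phi$. These functions are algebraic over $\mathbb F(p)$. Being even and periodic, they are meromorphic in $p$ on $[0,1]$. They generate a field $L_1$ of type I, and $f\in\mathbb F(p,s,y)\subset L_1L_2$. □

These lemmas give the second main theorem.

**Theorem 5.5.** *Let $\mathbb F$ be a subfield of $\mathbb R$. A function $f:(0,1)\to(0,1)$ is realizable over $\mathbb F$ if and only if*

1) *$f$ is algebraic over $\mathbb F(p)$;*
2) *$f$ is real analytic on $(0,1)$;*
3) *$f$ is a convergent power series in $\sqrt p$ near $0$, and in $\sqrt{1-p}$ near $1$.*

*Proof.* Suppose that (1.2) realizes $f$. The set of reachable states does not depend on $p$. If a phase is never visited at a positive level, replace its moves at positive levels by a downward step. This does not change the process. Almost sure absorption now implies that $G$ is stochastic and that $I-A_0$ is nonsingular.

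By Lemma 5.1, $G$ is analytic on $(0,1)$. By Theorem 3.3 with $t=p$ and $t=1-p$, its index at each endpoint is at most $2$. The function $f$ is an absorption probability of the finite chain $B_0+B_1G$. Cramer's rule on the reachable nonabsorbing states gives 2) and, since $f$ is bounded, 3). The graph of $f$ is first-order definable with parameters in $\mathbb F$, so quantifier elimination [4] gives 1).

Conversely, suppose that 1)–3) hold, so that $f\in\mathcal N$. Take $L_1,L_2$ from Lemma 5.4, and $\theta_i,\chi_i$ for $L_i$ from Lemma 5.3. In the box $[0,1]\times[-1,1]^2$, the common zero set of $\chi_1(p,z_1)$ and $\chi_2(p,z_2)$ is exactly the arc

$$\mathcal Z=\{(p,\theta_1(p),\theta_2(p)):0\le p\le1\}.$$

If $g\in\mathbb F[p,z_1,z_2]$ is positive on $\mathcal Z$, then $g+m(\chi_1^2+\chi_2^2)$ is positive on the box for a large integer $m$. By Bernstein's theorem and Lemmas 5.2 and 5.3,

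$$g>0\text{ on }\mathcal Z\quad\Longrightarrow\quad g(p,\theta_1,\theta_2)\in\mathcal O. \tag{5.3}$$

The functions $p+(1-\theta_2)$ and $(1-p)+(1-\theta_2)$ belong to $\mathcal O\cap L_2$. Each vanishes to order $\frac12$ at one endpoint and is positive elsewhere. Dividing $f/(1-f)$ by suitable integer powers of them, we obtain $v\in\mathbb F(p,\theta_1,\theta_2)$ that is continuous and positive on $[0,1]$. It remains to show that $v\in\mathcal O$.

By Lemma 5.3, the gradients of $\chi_1$ and $\chi_2$ are independent at every point of $\mathcal Z$. So the local ring of $\mathbb F[p,z_1,z_2]/(\chi_1,\chi_2)$ at such a point is a field or a discrete valuation ring. Restriction to the arc identifies its field of fractions with $\mathbb F(p,\theta_1,\theta_2)$. This ring contains $v$, for otherwise $1/v$ would vanish at the point.

By compactness, there are finitely many representations $v=g_l/k_l$ by polynomials over $\mathbb F$ such that the $k_l$ have no common zero on $\mathcal Z$. Then

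$$v=\frac{\sum_lg_lk_l}{\sum_lk_l^2}.$$

The denominator is positive on $\mathcal Z$, and hence so is the numerator. By (5.3) and Lemma 5.2, $v\in\mathcal O$. □

## 6. Examples

**Example 6.1.** For $h=2$, construction (4.3) gives $C=\operatorname{diag}(1,1,1,0)$ and

$$A=\begin{bmatrix}0&0&0&0\\0&0&0&0\\0&0&0&0\\0&0&1-t-6t^2+4t^4&2t^2\end{bmatrix},\qquad
B=\begin{bmatrix}-1&1&0&0\\t&-1&t^2&0\\t^2&0&-2+2t^2&1\\0&0&0&-1\end{bmatrix}.$$

The nonzero roots are $z=1/(1-x)$, where

$$(x^2-t-t^2)^2=t^4(x+2t^2).$$

The only outer root corresponds to $x_+=t^{1/2}+\frac12t^{3/2}+\frac12t^{7/4}+\cdots$. The sum of all roots lies in $\mathbb K$, so $\operatorname{tr}S$ contains the term $-\frac12t^{7/4}$. Thus the bound $2$ in Theorem 3.3 fails without substochasticity.

**Example 6.2.** For $0<t<1$, the system

$$x_1=\tfrac12(x_1^2+x_2),\qquad x_2=\tfrac12(x_2^2+tx_1+1-t)$$

has nonnegative coefficients. It is equivalent to $(1-x_1)^2=1-x_2$ and $(1-x_2)^2=t(1-x_1)$. Its least nonnegative solution is therefore $(1-t^{1/3},\,1-t^{2/3})$. By Theorem 3.3, neither coordinate is an entry of the minimal solvent of a family (1.1) of any order.

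**Example 6.3.** By Theorem 5.5, a one-counter automaton can produce $\big((1+2\sqrt p)/4\big)^{1/3}$, although the conjugate branch with $-\sqrt p$ has a branch point at $p=1/4$. No such automaton can produce $\min(p,1-p)$, $p^{1/3}$ or $p^{1/4}$. Since $\sqrt p$ is realizable, the last case shows that the realizable functions are not closed under composition.
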